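# Relaxation time of Rao and Teh's algorithm with state-dependent thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miasojedow and Niemiro proved that Rao and Teh's sampler for a hidden Markov jump process remains geometrically ergodic when the instrumental intensity $R$, which generates virtual jumps, depends on the state. We show that this dependence has an unavoidable price. Fix a finite irreducible model with finitely many observations. For $R$ constant in time, put $H=1+\max_{s,s'}(\sqrt{R(s)}-\sqrt{R(s')})^2$. Then the relaxation time is at least $cH^2$, so multiplying a state-dependent $R$ by a large factor increases the number of iterations needed.

Suppose also that the set of possible transitions does not vary in time, and that the values of $R$ are large and of the same order. For positive likelihoods, with a positive or deterministic initial law, $H^2$ is the exact order. For arbitrary observations the order is at most $H^2$, $H^2\log(eH)$ or $H^D$, according as the diameter $D$ of the transition graph is $1$, $2$ or larger. Birth and death processes attain all these bounds. The quadratic lower bound extends to continuous time Bayesian networks.

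## 1. Introduction

Inference for a partially observed Markov jump process (MJP) usually requires samples of the hidden trajectory. The algorithm of Rao and Teh (2013) adds random virtual jumps to the current trajectory and redraws the states on the resulting grid. In the basic version, called uniformization, the grid has a constant intensity. Rao and Teh (2012) allowed an intensity $R$ depending on the current state, for example a multiple of the intensity of leaving that state. This version is called dependent thinning.

Miasojedow and Niemiro (2016a) established geometric ergodicity for uniformization. Miasojedow and Niemiro (2016b) extended the result to dependent thinning, to time-inhomogeneous processes and to continuous time Bayesian networks (CTBNs). Their theorem is qualitative. On an interval of length $\tau$, its drift and minorization constants contain the factor $\exp(-\tau\sup R)$, so they deteriorate as virtual jumps are added. One might expect this to be an artefact of the proof, because under uniformization a denser grid improves mixing (Rao and Teh, 2013, Sections 3.2 and 3.5).

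In this paper we determine how much of the deterioration can be removed. For a fixed model whose possible transitions do not vary in time, the exponential factor can be replaced by a polynomial one, and in general by nothing smaller. If $R(s)=\kappa r(s)$ with $r$ positive and non-constant, the relaxation time grows at least like $\kappa^2$. In suitable examples it grows like any higher integer power of $\kappa$. The effect also occurs when $R$ is just twice the intensity of leaving the state. We give four-state models in which this choice needs at least order $\kappa^2$ iterations, while uniformization needs a bounded number at the same order of cost per iteration.

The reason is that a state-dependent grid carries information about the trajectory. It locates the jumps between states with well separated values of $R$ to within about $1/H$, so these jumps move by small random steps. Some changes of the trajectory require several jumps to meet, and the higher powers are hitting times of random walks in boxes.

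Slow mixing caused by informative auxiliary variables is well known (Liu, Wong and Kong, 1994; Roberts and Stramer, 2001). For MJPs it has been discussed for updates of unknown parameters given the grid (Rao and Teh, 2013, Section 3.4; Zhang and Rao, 2021). Here the parameters are known. Our upper bounds use a comparison with a sampler which updates short blocks. For Brownian bridges, Mider et al. (2020) showed that the relaxation time of such a sampler is quadratic in the number of blocks. We know of no earlier bound describing the growth of the relaxation time under dependent thinning.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the main results and proves the lower bound. The upper bounds are proved in Section 5. Section 6 contains the examples, and Section 7 treats CTBNs.

We write $[n:m]=\{n,\dots,m\}$. Positive constants $c,C$ may change from line to line. They depend on the model and on the quantities $K,\eta,r$ introduced below, but not otherwise on $R$. The symbol $\asymp$ denotes equality up to such constants.

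## 2. Hidden Markov jump processes

Let $X$ be a right continuous MJP on $[0,\tau]$ with a finite state space $\mathcal S$, $|\mathcal S|\ge2$. It has initial law $\nu$ and intensities $Q(t;s,s')$, $s\ne s'$. Put $Q(t;s)=\sum_{s'\ne s}Q(t;s,s')$ and assume $q=\sup Q(t;s)<\infty$. The likelihood is
$$L(X)=\prod_{j=1}^kL_j(X(t_j^{\rm obs})),$$
and its prior mean is positive. The posterior is denoted by $\Pi$. By the *model* we mean all these objects.

We use two conditions.

* **(I)** There is an irreducible matrix $Q^{\min}$ with $Q(t;s,s')\ge Q^{\min}(s,s')$ for all $t$ and $s\neq s'$.
* **(F)** There are a strongly connected directed graph on $\mathcal S$ and $q_0>0$ such that, for all $t$, $Q(t;s,s')\ge q_0$ on its edges and $Q(t;s,s')=0$ elsewhere.

Condition (I) is the first assumption of Miasojedow and Niemiro (2016b). Condition (F) implies (I) and holds for every irreducible homogeneous process. Under (F), let $d(s,s')$ be the directed distance in the graph and $D=\max d(s,s')$. We call the evidence *soft* if all $L_j$ are strictly positive and $\nu$ is either strictly positive or a point mass.

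Let $J(x)$ be the set of jump times of a trajectory $x$ and $n(x)=|J(x)|$. Integrals $dW$ over finite sets of times refer to Lebesgue measure on increasing $n$-tuples, summed over $n\geq 0$. With counting measure for the states, $\Pi$ has density
$$p(x)\propto\nu(x(0))L(x)\prod_{t\in J(x)}Q(t;x(t-),x(t))\,\exp\Big[-\int Q(t;x(t))\,dt\Big].\tag{1}$$

The proofs use a deterministic grid. For small $h\le 1$, choose $0=t_0<\dots<t_N=\tau$ containing all observation times, with $h_j=t_j-t_{j-1}\in[h/2,h]$. Then $Nh\le2\tau$. We call $j$ a *site* and $(t_{j-1},t_j]$ a *cell*, and put $Z_j=X(t_j)$.

## 3. Dependent thinning and the relaxation time

Choose a bounded function $R(t;s)>Q(t;s)$ and put $U=R-Q$. A step of the algorithm from $x$ has two stages.

* **(V)** Draw a Poisson process $V$ of intensity $U(t;x(t))$ and put $T=J(x)\cup V$. The density of $V$ is
$$v_x(V)=\prod_{t\in V}U(t;x(t))\,\exp\Big[-\int U(t;x(t))\,dt\Big].$$
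* **(S)** Among the trajectories $y$ with $J(y)\subseteq T$, choose one with probability proportional to $p(y)v_y(T\setminus J(y))$.

Let $A$ be the transition kernel. If the input $X$ has law $\Pi$, then $X$ and the output $X'$ are independent and identically distributed given $T$. Thus $A$ is a positive self-adjoint operator on $L^2(\Pi)$. Its *relaxation time*, the reciprocal of the spectral gap, is
$$t_{\rm rel}=\sup_f\frac{\operatorname{Var}f(X)}{\mathbb E\operatorname{Var}(f(X)\mid T)}=\sup_f\frac{2\operatorname{Var}f(X)}{\mathbb E(f(X)-f(X'))^2}.\tag{2}$$

Any bound $\|A^m(x,\cdot)-\Pi\|_{\rm tv}\le M(x)\gamma^m$ with finite $M$ implies
$$1-\gamma\le1/t_{\rm rel}.\tag{3}$$
Indeed, the bounded centred functions supported on sets where $M$ is bounded are dense among centred functions. They satisfy $\langle f,A^mf\rangle=O(\gamma^m)$, so their spectral measures lie in $[0,\gamma]$.

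We measure the dependence of $R$ on the state by
$$H=H(R)=1+\sup_t\max_{s,s'}\Big(\sqrt{R(t;s)}-\sqrt{R(t;s')}\Big)^2.$$
We say that $R$ is *$K$-balanced* if $\inf R\ge3q$ and $\sup R\le K\inf R$. Finally, put
$$\psi_1(x)=x^2,\qquad\psi_2(x)=x^2\log(ex),\qquad\psi_D(x)=x^D\quad(D\ge3).$$

## 4. Main results

**Theorem 1.** *Assume (I). For every $R$ which does not depend on time,*
$$t_{\rm rel}\ge cH^2.$$
*Hence every rate $\gamma$ of geometric ergodicity satisfies $\gamma\ge1-C/H^2$.*

**Theorem 2.** *Assume (F), and allow $R$ to depend on time.*

1. *If $R$ is $K$-balanced, then $t_{\rm rel}\le C\psi_D(H)$.*
2. *If in addition the evidence is soft, then $t_{\rm rel}\le CH^2$.*
3. *If $Q(t;s)/R(t;s)\le1-\eta$ for some $\eta>0$ and $R\le r^{\max}$, then $t_{\rm rel}\le C(1+r^{\max})^C$, whether or not $R$ is balanced.*

Section 6 shows that part 1 is attained for every $D$.

**Remark 3.** Under (F), a family of time-constant $K$-balanced intensities has bounded relaxation times if and only if $H$ is bounded. For example, let $R(s)=\kappa+\kappa^\alpha r(s)$, with $0\le\alpha\le1$ and $r\geq0$ non-constant. For soft evidence and large $\kappa$ we get $t_{\rm rel}\asymp1+\kappa^{4\alpha-2}$.

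Two lemmas precede the proof of Theorem 1. Let $R$ be constant in time, and let $\chi$ be a colouring of $\mathcal S$ such that
$$|\sqrt{R(s)}-\sqrt{R(s')}|\ge\Delta\quad\text{whenever }\chi(s)\ne\chi(s').$$
Assume that $\Delta$ is large. Take the grid with $h=2048/\Delta^2$ and put $\varepsilon=32qh$.

For colours $a,b$, let $d_\chi(a,b)$ be an integer lower bound on the number of jumps needed to pass from $a$ to $b$, at least $1$ if $a\ne b$ and $0$ otherwise. The *length* of a colour sequence $z$ is $|z|=\sum_jd_\chi(z_{j-1},z_j)$. Let $\delta(z,z')$ be the number of sites where $z$ and $z'$ differ, and put
$$\omega(z,z')=\varepsilon^{(|z|+|z'|)/2}\,2^{-\delta(z,z')}.$$
Let $\xi,\xi'$ be the sequences of colours of $X,X'$ at the sites.

**Lemma 4.** $\ \mathbb P(\xi=z,\xi'=z')\le C\,2^{-\delta(z,z')}\omega(z,z')$.

*Proof.* Let $n_j$ count the points of $T$ in cell $j$. Let $\hat z_j$ be the colour of a state $s$ minimizing $|\sqrt{n_j/h_j}-\sqrt{R(s)}|$.

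Condition on $X$ and suppose that it equals $s$ and has no jump in this cell. Then $n_j$ is Poisson with a mean $\mu$ satisfying $|\sqrt{\mu/h_j}-\sqrt{R(s)}|\le\sqrt q<\Delta/4$. Also $\mathbb E(\sqrt{n_j}-\sqrt\mu)^2\le\mathbb E(n_j-\mu)^2/\mu=1$. Hence $\hat z_j\ne\chi(s)$ with probability at most $16/(h_j\Delta^2)\le1/64$.

Define a function of $T$ by
$$\Lambda=\prod_{j\ge1:\,z_j\ne z_j'}8^{\,\mathbb I(\hat z_j=z_j')-\mathbb I(\hat z_j=z_j)}.$$
Given $X$ with $\xi=z$, the factors are independent and at most $8$. In a cell without jumps the mean is at most $1/8+8/64=1/4$. Therefore
$$\mathbb E(\Lambda\mid X)\le4^{1-\delta(z,z')}32^{n(X)}.$$

The posterior has a bounded density with respect to the prior. Under the prior, the jumps can be embedded in a Poisson process of rate $q$. Its count $N_j$ in cell $j$ satisfies $\mathbb E(32^{N_j};N_j\ge m)\le\varepsilon^me^\varepsilon$. Multiplying over the cells gives
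$$\mathbb E(\Lambda;\xi=z)\le C\varepsilon^{|z|}4^{-\delta(z,z')}.$$
The same bound holds for $\mathbb E(\Lambda^{-1};\xi=z')$, with $|z'|$ in place of $|z|$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\xi=z,\xi'=z')\le\mathbb E\sqrt{\mathbb P(\xi=z|T)\,\mathbb P(\xi=z'|T)}\le\sqrt{\mathbb E(\Lambda;\xi=z)\,\mathbb E(\Lambda^{-1};\xi=z')},$$
which gives the claim. ∎

**Lemma 5.** *Fix a pair of colours at one site. The total $\omega$-weight of its continuations over $n\le N$ further sites, to the left or to the right, is at most $C$. Consequently*
$$\mathbb E\,2^{\delta(\xi,\xi')}\le C.\tag{4}$$

*Proof.* Count disagreements only at the new sites. Let $a_n$ and $b_n$ be the largest totals for an equal and an unequal starting pair, respectively. Then $a_0=b_0=1$. Put $k_0=|\mathcal S|^2$ and assume $k_0\sqrt\varepsilon\le1/4$. Decomposing according to the first step gives
$$a_{n+1}\le(1+k_0\varepsilon)a_n+k_0\sqrt\varepsilon\,b_n,\qquad b_{n+1}\le k_0\sqrt\varepsilon\,a_n+\tfrac34b_n.$$
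Thus $a_n+4k_0\sqrt\varepsilon\,b_n$ grows by a factor at most $1+Ch$ per step. So $a_n\le C$ for $n\le N$, and then $b_n\le C$. Lemma 4 now gives (4). ∎

*Proof of Theorem 1.* Since $t_{\rm rel}\ge1$, we may assume that $H$ is large. Split the numbers $\sqrt{R(s)}$ at their largest gap. This gives a non-constant colouring with values $0,1$, for which we may take $\Delta=\sqrt{H-1}/|\mathcal S|$. Thus $h\asymp1/H$.

Let $f(X)=\sum_{j\ge1}h_j\xi_j$. By (4),
$$\mathbb E(f(X)-f(X'))^2\le h^2\,\mathbb E\,\delta(\xi,\xi')^2\le Ch^2.$$
As $h\to0$, $f(X)$ converges in $L^2$ to $\int\chi(X(t))\,dt$. This integral has positive variance. Indeed, condition on the path outside an interval free of observations. By (I), the process can spend almost all of that interval in either colour. There are finitely many colourings, so $\operatorname{Var}f\ge c$, and (2) completes the proof. ∎

## 5. Upper bounds

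In this section we assume (F) and prove Theorem 2. Put $u=\inf U$ and $\bar u=\sup U$, and let $h_0$ be a small constant. We distinguish two cases.

* In the *balanced case* (parts 1 and 2), take $h=h_0/H$. Then $u\ge2q$, $\bar u\le2Ku$ and $uh\ge c$.
* In the *general case* (part 3), take $h=h_0/(1+r^{\max})$. Then $u\ge\eta q_0$.

In both cases
$$\big(\sqrt{U(t;s)}-\sqrt{U(t;s')}\big)^2\le C/h.\tag{5}$$

Conditioning on the states at all even sites, or at all odd sites, splits $X$ into independent pieces. Each piece lives on a *window* $I$ of one or two cells. Its law $\Pi_I$ has an unnormalized density $\tilde p$ of the form (1), with $\nu L$ replaced by a function of the states at the sites of $I$. The nonzero values of this function lie in $[c,C]$.

Let $A_I$ be Rao and Teh's kernel for $\Pi_I$. As in Miasojedow and Niemiro (2016b), we use the number of jumps as a Lyapunov function. The constants must now be uniform in $R$, in the window and in the boundary states. Starting trajectories $x$ are assumed to have positive density.

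**Proposition 6 (Drift Condition).** *For a step of $A_I$,* $\ \mathbb E(n(X')\mid X=x)\le(1-c)n(x)+C$.

*Proof.* Write $n=n(x)$ and consider first the balanced case. Define
$$G_\lambda=\frac1{u^n\,v_x(V)}\sum_{y:\,J(y)\subseteq T}\lambda^{n(y)}\tilde p(y)\,v_y(T\setminus J(y)),$$
and take $\lambda=1/h$. Since $\mathbb E(\lambda^{n(X')}|T)=G_\lambda/G_1$, Jensen's inequality gives
$$\mathbb E\,n(X')\log\lambda\le\log\mathbb EG_\lambda-\mathbb E\log G_1.\tag{6}$$

In $\mathbb EG_\lambda$ the density $v_x(V)$ cancels, and the points of $V\setminus J(y)$ integrate out. At each point of $J(x)$, the path $y$ either stays, with weight at most $\bar u$, or jumps, with total weight at most $\lambda q$. Its other jumps contribute at most $e^{2\lambda qh}$. Thus
$$\mathbb EG_\lambda\le C\beta^n,\qquad\beta=(\bar u+\lambda q)/u.$$
We have $1\le\beta\le C$. If $h_0\le1/(8K)$, then also $\beta\le2K+\lambda/2\le3\lambda/4$. Together these imply $\log\beta\le(1-c)\log\lambda$.

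To bound $G_1$ from below, put $\rho_s(t)=U(t;s)/U(t;x(t))$ and
$$Y_s(t)=\sum_{t'\in V,\,t'\le t}\log\rho_s(t')-\int_{I\cap[0,t]}(\rho_s(t')-1)U(t';x(t'))\,dt'.$$
This process has independent increments. Its mean and variance change at the rates $U(\log\rho_s-\rho_s+1)$ and $U\log^2\rho_s$, where $U=U(t;x(t))$. Since $\rho_s\in[1/(2K),2K]$, both rates are bounded in absolute value by $CU(\sqrt{\rho_s}-1)^2$. By (5) and Doob's inequality, $Y^*=\max_s\sup_t|Y_s(t)|$ satisfies $\mathbb EY^*\le C$.

For each cell $j$ of $I$, fix a shortest path from $x(t_{j-1})$ to $x(t_j)$, of length $d_j$. The cell contains $n_j\ge d_j$ points of $T$. Keep in $G_1$ only the trajectories which follow these shortest paths. There are $\prod\binom{n_j}{d_j}\ge c\prod n_j^{d_j}$ of them, and each has $\tilde p(y)\geq c$. For each of them, $\log(v_y(V)/v_x(V))$ is a sum of at most $2D+1$ increments of the processes $Y_s$. Hence
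$$G_1\ge c\,e^{-CY^*}\prod_j(n_j/\bar u)^{d_j}.$$

If $d_j\ge1$, then $n_j\ge1+P$, where $P$ is Poisson with mean $\mu\ge uh/2$. From $\mathbb E(1+P)^{-1}\le1/\mu$ we get $\mathbb E\log n_j\ge\log(uh/2)$. So $\mathbb E\log G_1\ge-2D\log\lambda-C$, and (6) gives the conclusion.

In the general case, fix $T$ and a group of $|\mathcal S|$ consecutive points of $T$ in one cell. If all of them are jumps of $y$, then $y$ makes a loop within the group. Replace the first loop by a stay. This preserves the states at the sites and multiplies the weight in (S) by at least $\min(1,u/q)^{|\mathcal S|}e^{-r^{\max}h}\ge c$. The replacement is at most $C$-to-one. So with probability at least $c$, the group contains a point which is not a jump of $X'$.

There are at least $|T|/|\mathcal S|-2$ disjoint groups. Hence $\mathbb E(n(X')|T)\le(1-c)|T|+C$, and it remains to note that $\mathbb E|T|\le n+2$. ∎

**Proposition 7 (Small Set Condition).** *Let $\theta=u/(\bar u+1/h)$. Then*
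$$A_I(x,dy)\ge c\,(c\theta)^{n(x)+n(y)}\,\Pi_I(dy),\qquad\Pi_I\{y:n(y)\le2D\}\ge c.$$

*Proof.* Let $m_0\le2D$ be the least number of jumps possible under $\Pi_I$. The $\tilde p$-mass of the paths with $m$ jumps is at most $C(Ch)^m/m!$, and for $m=m_0$ it is at least $ch^{m_0}$. This proves the second claim and shows that the normalizing constant is of order $h^{m_0}$.

Write $p$ for the normalized density. The density of the event that there are jumps at $j$ prescribed times, and possibly elsewhere, is at most
$$Ch^{-m_0}\sum_{m\ge\max(j,m_0)}\frac{C^mh^{m-j}}{(m-j)!}\le C(C/h)^j.$$
Let $p_*(T)=\sum_{J(y)\subseteq T}p(y)v_y(T\setminus J(y))$. Summing over the ways of splitting a finite set $J$ into true and virtual jumps, we obtain
$$\int p_*(J\cup W)\,dW\le C(\bar u+C/h)^{|J|}.\tag{7}$$

Now keep only the transitions with $J(y)\subseteq V$, and put $J=J(x)\cup J(y)$. Their density with respect to $\Pi_I(dy)$ is
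$$\int\frac{v_x(J(y)\cup W)\,v_y(J(x)\cup W)}{p_*(J\cup W)}\,dW\ \ge\ u^{|J|}\,\frac{\big(\int\sqrt{v_x(W)v_y(W)}\,dW\big)^2}{\int p_*(J\cup W)\,dW},$$
by the Cauchy–Schwarz inequality. The squared integral equals
$$\exp\Big[-\int_I\big(\sqrt{U(t;x(t))}-\sqrt{U(t;y(t))}\big)^2dt\Big],$$
which is at least $c$ by (5). Now apply (7). ∎

We use the following consequence of Rosenthal (1995, Theorem 12). Suppose that a kernel $P$ satisfies $Pg\le ag+b$, where $g\ge0$ and $a<1$. Suppose also that $P(x,\cdot)\ge\epsilon\Phi$ whenever $g(x)\le b'$, where $\Phi$ is a probability measure and $b'>2b/(1-a)$. Then $P$ is geometrically ergodic with $1-\gamma\ge c'\epsilon$, where $c'>0$ depends only on $a,b,b'$.

By (3) and Propositions 6 and 7, the largest relaxation time $t_{\rm loc}$ of the kernels $A_I$ is at most $C\theta^{-C}$. Thus
$$t_{\rm loc}\le C\ \text{ in the balanced case},\qquad t_{\rm loc}\le C(1+r^{\max})^C\ \text{ in the general case}.\tag{8}$$

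We next pass from windows to the whole interval. Let $t_Z$ be the best constant in
$$\operatorname{Var}F(Z)\le t_Z\,\mathcal E(F),\qquad\mathcal E(F)=\sum_{j=0}^N\mathbb E\operatorname{Var}(F(Z)\mid Z_{-j}).$$

**Lemma 8.** $\ t_{\rm rel}\le5(1+4t_Z)\,t_{\rm loc}$.

*Proof.* Let $E_{\rm e}$ and $E_{\rm o}$ be the conditional expectations given the states at even and at odd sites. Under either conditioning, the pairs $(X|_I,T\cap I)$ are independent. The conditioned algorithm is therefore a tensor product of the positive operators $A_I$, and its gap is the smallest of their gaps (cf. Witsenhausen, 1975). Further conditioning decreases the mean conditional variance, so
$$\max\big(\|f-E_{\rm e}f\|^2,\|f-E_{\rm o}f\|^2\big)\le t_{\rm loc}\,\mathbb E\operatorname{Var}(f|T).$$

We apply the detectability lemma of Aharonov et al. (2009), in the form of Anshu, Arad and Vidick (2016, Lemma 2 and Corollary 3). It concerns orthogonal projections $E_j$, each commuting with all but $g$ of the others, such that $\sum(1-E_j)$ has spectral gap $\gamma_0$. It states that their product, in any order, has squared norm at most $(1+\gamma_0/g^2)^{-1}$ on the orthogonal complement of their common range.

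Take $E_j=\mathbb E(\cdot|Z_{-j})$, acting on functions of $Z$. By the Markov property we may take $g=2$, and the product in a suitable order is $E_{\rm o}E_{\rm e}$. Applying the lemma to $\mathbb E(f|Z)$, for centred $f$, gives
$$\frac{\|f\|^2}{1+4t_Z}\le\|f\|^2-\|E_{\rm o}E_{\rm e}f\|^2=\|f-E_{\rm e}f\|^2+\|(1-E_{\rm o})E_{\rm e}f\|^2.$$
The right side is at most $3\|f-E_{\rm e}f\|^2+2\|f-E_{\rm o}f\|^2$. ∎

It remains to bound $t_Z$. Call the sites $0$, $N$ and the observation sites *anchors*. The law $\pi$ of $Z$ is proportional to $\prod_jP_j(z_{j-1},z_j)$ times fixed factors at the anchors. The prior transition matrices satisfy
$$e^{-qh}\le P_j(a,a)\le1,\qquad P_j(a,b)\asymp h^{d(a,b)}.$$
Call $z,z'$ *adjacent*, written $z\sim z'$, if they differ at exactly one site. Then
$$\mathcal E(F)\ge c\sum_{z\sim z'}\min(\pi(z),\pi(z'))\,(F(z)-F(z'))^2.\tag{9}$$
Put $\psi=\psi_D(1/h)$. The next lemma is the classical bound on effective resistances in a box.

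**Lemma 9.** *Let $m\le D$ and $j\le N$. For a function $\varphi$ on $[1:j]^m$ and any two points $i,i'$,*
$$(\varphi(i)-\varphi(i'))^2\le C\psi h^m\sum_{\rm edges}(\nabla\varphi)^2.$$

*Proof.* The orthonormal eigenfunctions of the Laplacian of the box are products of cosines, indexed by $k\in[0:j-1]^m$. They are bounded by $(2/j)^{m/2}$, and the eigenvalues are at least $4|k|^2/j^2$. By the Cauchy–Schwarz inequality, the left side is at most the sum over edges times $Cj^{2-m}\sum_{k\ne0}|k|^{-2}$. This factor is $O(j)$ for $m=1$, $O(\log j)$ for $m=2$ and $O(1)$ for $m\ge3$. In each case it is at most $C\psi_m(1/h)h^m\le C\psi h^m$. The case $m=0$ is trivial. ∎

**Lemma 10.** $\ \mathbb E\operatorname{Var}(F(Z)\mid\text{states at the anchors})\le C\psi\,\mathcal E(F)$.

*Proof.* Given these states, the stretches between anchors are independent. Poincaré inequalities tensorize, so it suffices to treat one stretch. Label its sites $0,\dots,n$, with $z_0=a$ and $z_n=b$ fixed. Its law is proportional to $w(z)=\prod_{j=1}^nP_j(z_{j-1},z_j)$, with a normalizing constant of order one. In this proof $\mathcal E$ refers to that law.

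Put $|z|_j=\sum_{i\le j}d(z_{i-1},z_i)$. Say that $z$ is *straight up to $j$* if $|z|_j=d(a,z_j)$, and *straight* if this holds for $j=n$. For a non-straight $z$, let $j(z)$ be the first index at which it fails. For a tail $\zeta=(z_j,\dots,z_n)$ put $w(\zeta)=\prod_{i>j}P_i(z_{i-1},z_i)$. If $|z|_j\le2D$, then $w(z)\asymp h^{|z|_j}w(\zeta)$.

Given $j$, $\zeta$ and a shortest path $\sigma=(s_0,\dots,s_m)$ starting at $a$, define the *box* $(j,\zeta,\sigma)$ as follows. To $i\in[1:j]^m$ assign the configuration $y(i)$ with tail $\zeta$ and
$$y(i)_l=s_{\#\{r:\,i_r\le l\}},\qquad l<j.$$
This map has the following properties.

* Neighbouring points give equal or adjacent configurations, and each configuration arises at most $m!$ times.
* Every $y(i)$ is straight up to $j-1$, and $|y(i)|_j\le\ell:=m+d(s_m,z_j)$.
* The corner $(j,\dots,j)$ gives the configuration $y^{j,\zeta}$ equal to $a$ before $j$, whatever $\sigma$ is.

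Let $\mathcal D(j,\zeta,\sigma)$ be the sum of squared increments of $F(y(i))$ over the edges of the box. By Lemma 9,
$$(F(y(i))-F(y^{j,\zeta}))^2\le C\psi h^m\,\mathcal D(j,\zeta,\sigma).\tag{10}$$

We now define a random shortening $z\mapsto z^-$ of a non-straight $z$. Let $j=j(z)$ and let $\zeta$ be its tail. Fix a shortest path $\sigma^*$ from $a$ to $z_j$, of length $m^*$. Let $z^-$ be given by a uniform point of the box $(j,\zeta,\sigma^*)$. Then $z^-$ is straight up to $j$, and $w(z^-)\asymp h^{m^*}w(\zeta)$.

The configuration $z$ itself lies in a box $(j,\zeta,\sigma)$ with $s_m=z_{j-1}$ and $\ell=|z|_j\ge\max(m,m^*)+1$. The configurations $z$ with these $j,\zeta,\sigma$ have total weight at most
$$Cj^mh^\ell w(\zeta)\le Ch\,(jh)^{m^*}w(\zeta).\tag{11}$$
There are boundedly many $\sigma$. Hence, for every $j$ and $y$,
$$\sum_{z:\,j(z)=j}w(z)\,\mathbb P(z^-=y)\le Ch\,w(y).\tag{12}$$

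We claim that
$$\sum_{z\text{ non-straight}}w(z)\,\mathbb E(F(z)-F(z^-))^2\le C\psi\,\mathcal E(F).\tag{13}$$
Compare both $F(z)$ and $F(z^-)$ with $F(y^{j,\zeta})$. By (9), (10) and (11), the terms with $z^-$ contribute at most
$$C\psi\sum_jh\sum_\zeta h^{m^*}w(\zeta)\,\mathcal D(j,\zeta,\sigma^*)\le C\psi\sum_jh\,\mathcal E(F)\le C\psi\,\mathcal E(F).$$
The terms with $z$ contribute at most
$$C\psi\sum_{j,\zeta,\sigma}h^\ell w(\zeta)\,\mathcal D(j,\zeta,\sigma),$$
where the sum is over boxes with $\ell>m^*$. Let $y$ lie in such a box. If $|y|_j=\ell$, then $j=j(y)$ and $h^\ell w(\zeta)\le Cw(y)$. Otherwise $|y|_j<\ell$ and $h^\ell w(\zeta)\le Ch\,w(y)$. After summation over $j$, each adjacent pair $y,y'$ therefore has a coefficient at most $C\min(w(y),w(y'))$ in the last sum. This proves (13).

Draw $z^0$ from the law of the stretch and put $z^{r+1}=(z^r)^-$ until a straight configuration $z^*$ is reached. The indices $j(z^r)$ strictly increase. By (12), the law of $z^r$, on the event that it is defined, is at most $\binom nr(Ch)^r\le C^r/r!$ times the law of $z^0$. The Cauchy–Schwarz inequality and (13) give
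$$\mathbb E(F(z^0)-F(z^*))^2\le\sum_{r\ge0}2^{r+1}\frac{C^r}{r!}\,C\psi\,\mathcal E(F)\le C\psi\,\mathcal E(F).\tag{14}$$

Finally, every straight configuration lies in a box $(n,b,\sigma)$, where $\sigma$ is a shortest path from $a$ to $b$. All weights in this box are of order $h^m$. By (9) and (10), $(F(z^*)-F(y^{n,b}))^2\le C\psi\mathcal E(F)$. Since $y^{n,b}$ is deterministic, the lemma follows. ∎

**Proposition 11 (Poincaré Inequality).** *We have $t_Z\le C\psi_D(1/h)$. For soft evidence, $t_Z\le Ch^{-2}$.*

*Proof.* The possible vectors $\alpha$ of states at the anchors form a product set, and each has probability at least $c$. In view of Lemma 10, the first claim follows once we show
$$(\mathbb E(F|\alpha)-\mathbb E(F|\alpha'))^2\le C\psi\,\mathcal E(F)\tag{15}$$
for $\alpha,\alpha'$ differing at one anchor $j_0$, where they equal $b$ and $b'$.

Take $n_0\asymp1/h$ such that distinct anchors are at least $3n_0$ sites apart. Suppose first that $0<j_0<N$. Condition $\pi$ on the states at the other anchors and on $z_{j_0-n_0}=b$, $z_{j_0+n_0}=b'$. This event has probability at least $c$. Draw the configuration outside $[j_0-n_0:j_0+n_0]$ from the conditional law.

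Fill the inside with a fixed shortest path from $b$ to $b'$, of length $m$, in two ways. For $y$, place its steps in the $n_0$ cells to the right of $j_0$, according to a uniform point of $[1:n_0]^m$, as in Lemma 10. For $y'$, use the cells to the left. Then $y$ has anchor states $\alpha$ and $y'$ has anchor states $\alpha'$.

Under $\pi$, each such filling has conditional probability at least $ch^m$. So the laws of $y$ and $y'$ are at most $C\pi$. By Lemma 10, $(\mathbb EF(y)-\mathbb E(F|\alpha))^2\le C\psi\mathcal E(F)$, and likewise for $y'$ and $\alpha'$. The corners of the two boxes which put all steps next to $j_0$ are adjacent. Lemma 9, (9) and $h^{-m}\le\psi$ give $\mathbb E(F(y)-F(y'))^2\le C\psi\mathcal E(F)$. This proves (15).

For $j_0=0$, drop the condition on the left and let the filling of $y'$ be constant and equal to $b'$. For $j_0=N$, drop the condition on the right and let the filling of $y$ be constant and equal to $b$. The same estimates apply.

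Now suppose that the evidence is soft. For a non-constant $z$, obtain $z^-$ by moving its last change to the right, one site at a time, until it disappears. This takes at most $N$ steps, through configurations of probability at least $c\pi(z)$. Each adjacent pair is used by at most $N$ configurations $z$. By (9),
$$\sum_z\pi(z)(F(z)-F(z^-))^2\le CN^2\mathcal E(F).$$
Moreover, $\pi(z)\le Ch\,\pi(z^-)$, and the position of the last change strictly decreases under iteration. The argument for (14) therefore compares $F(Z)$ with the value of $F$ at the constant configuration $Z_0$, with mean square error at most $CN^2\mathcal E(F)$.

If $\nu$ is a point mass, we are done. If $\nu>0$ and $a\to b$ is an edge, the constant configurations $a$ and $b$ are joined by $N+1$ single-site changes through configurations of probability at least $ch$. The squared difference of their $F$-values is again at most $CN^2\mathcal E(F)$. The graph is connected, so the proof is complete. ∎

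Theorem 2 follows from (8), Lemma 8 and Proposition 11.

## 6. Examples

The first examples show that the function $\psi_D$ in Theorem 2 cannot be improved, even by removing the logarithm for $D=2$. They also show that the exponent $D$ occurs with noise-free observations.

**Theorem 12.** *Let $\mathcal S=[0:D]$ and $R(s)=\kappa r(s)$, where $r$ is positive and injective and $\kappa$ is large.*

1. *Let $X$ be an irreducible homogeneous birth and death process, and let the evidence be $X(\tau/2)\in\{0,D\}$. Then $t_{\rm rel}\asymp\psi_D(\kappa)$.*
2. *Let $X$ move along the cycle $0\to1\to\dots\to D\to0$ with constant positive rates, and let the evidence be $X(0)=X(\tau)=0$. Then $c(\kappa/\log\kappa)^D\le t_{\rm rel}\le C\psi_D(\kappa)$.*

*Proof.* Both graphs have diameter $D$, and $H\asymp\kappa$. So the upper bounds follow from Theorem 2. For the lower bounds use Lemmas 4 and 5, with each state having its own colour and $d_\chi=d$. Then $h\asymp1/\kappa$. Let $Z'$ be the states of $X'$ at the sites and write $\delta=\delta(Z,Z')$.

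We start with part 2. Let $f$ be the indicator of the constant trajectory, which has a fixed positive variance. If $f(X)\ne f(X')$, one of the two trajectories completes a cycle of $D+1$ jumps within time $(\delta+1)h$. By (4), $\mathbb P(\delta>D\log_2(1/h))\le Ch^D$. By Poisson domination, the posterior probability that some $D+1$ jumps fall within time $t$ of each other is at most $Ct^D$. Hence
$$\mathbb P(f(X)\ne f(X'))\le C(h\log(1/h))^D,$$
and (2) gives the claim.

For part 1, relabel the sites so that $\tau/2$ is site $0$. We first show that
$$\mathbb E(2^\delta;Z_0\ne Z_0')\le Ch^D.\tag{16}$$
Consider the continuations of the pair $(0,D)$ on one side. Suppose the two sequences first agree after $l$ steps. Their combined length $m$ over these steps is at least $D$. With $\varepsilon_0=(4k_0)^{-2}$ we have $\varepsilon^{m/2}\le(\varepsilon/\varepsilon_0)^{D/2}\varepsilon_0^{m/2}$. So these first $l$ steps have total weight at most $Ch^{D/2}(3/4)^{l-1}$. The remaining steps contribute at most $C$, by Lemma 5. Continuations which never agree have weight at most $(3/4)^{\tau/(2h)}$. Each side thus contributes at most $Ch^{D/2}$, and Lemma 4 gives (16).

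For $D\ge3$, apply (2) and (16) to $f=\mathbb I(Z_0=0)$. For $D=1$, use Theorem 1.

For $D=2$ we use a logarithmic cutoff. Put $M=\lceil h^{-1/4}\rceil$ and
$$e_z(l)=|z_{-l}-z_0|+|z_l-z_0|,\qquad\rho(z)=M\wedge\min\{l\ge1:e_z(l)\ge2\},$$
$$F(z)=(z_0-1)\frac{\log\rho(z)}{\log M}.$$
Then $|F|\le1$, and $F(Z)=Z_0-1$ with probability tending to one. So $\operatorname{Var}F\ge c$.

Let $B=[-2M:2M]$. Let $\mathcal G$ be the event that $\delta<M$ and that both $Z$ and $Z'$ have length at most $2$ on $B$. Its complement has probability at most $C(Mh)^3+C2^{-M}\le Ch^{9/4}$. We bound $\mathbb E(F(Z)-F(Z'))^2$ on $\mathcal G$ in two cases.

Suppose $Z_0\ne Z_0'$. For some $1\le l\le\delta$ the sequences agree at both $l$ and $-l$. Then $e_Z(l)+e_{Z'}(l)=4$, so on $\mathcal G$ both terms equal $2$. Thus $\rho(Z),\rho(Z')\le\delta$. By (16), this case contributes at most $Ch^2/\log^2M$.

Suppose $Z_0=Z_0'$ and, by symmetry, $\rho(Z)=l<\rho(Z')$. Let $\delta=i$. On $\mathcal G$ we have $e_Z=2$ throughout $[l:2M]$. Every $l'$ in this range with $e_{Z'}(l')<2$ forces a disagreement at $l'$ or $-l'$. Hence $\rho(Z')\le l+i$, and $e_{Z'}$ reaches $2$ within $B$. Both sequences therefore have length exactly $2$ on $B$, and on each half of $B$ they move monotonically away from $Z_0$.

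There are at most $Cl$ possibilities for $Z|_B$. Given $Z|_B$, there are at most $(2i+1)^4$ possibilities for $Z'|_B$. Indeed, a sequence of this kind is determined by the occupation numbers of the two other states on the two sides, and each of these changes by at most $i$. By Lemmas 4 and 5, these values of $l$ and $i$ have probability at most $Cl\,i^4h^22^{-i}$. Also $|F(Z)-F(Z')|\le i/(l\log M)$. This case therefore contributes at most
$$\frac{Ch^2}{\log^2M}\sum_{l<M}\frac1l\sum_{i\ge1}i^62^{-i}\le\frac{Ch^2}{\log M}.$$
Now (2) gives $t_{\rm rel}\ge c\kappa^2\log\kappa$. ∎

In the next example the multiplier in $R$ stays equal to $2$, and the process has two time scales. Start with an irreducible homogeneous model with all $L_j>0$, and a non-constant function $r:\mathcal S\to(0,\infty)$. Add an unobserved binary coordinate which flips at rate $\kappa r(s)$ while the first coordinate equals $s$. The enlarged MJP leaves $(s,i)$ at rate $Q_\kappa(s,i)=Q(s)+\kappa r(s)$. If $|\mathcal S|=2$, it has four states.

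**Theorem 13.** *For the enlarged process and large $\kappa$, dependent thinning with $R=2Q_\kappa$ has $t_{\rm rel}\ge c\kappa^2$. Uniformization with $R=2\max Q_\kappa$ has $t_{\rm rel}\le2\sup L/\inf L$. In both cases $\mathbb E|T|\asymp\kappa$. The constants do not depend on $\kappa$.*

*Proof.* The order of $\mathbb E|T|$ follows from $R\asymp\kappa$ and $L\asymp1$.

Consider dependent thinning, and condition on the first coordinate. The flips and the virtual jumps together form a Poisson process of intensity $R(s)-Q(s)$, where $R(s)=2Q(s)+2\kappa r(s)$. So the first coordinate and $T$ have the joint law of Section 3 for the original model, with $H\asymp\kappa$. Restrict (2) to functions of the first coordinate and apply Theorem 1.

For uniformization, let $X$ denote the enlarged process and work first under the prior. Then $T$ is a Poisson process of rate $R$. Let $M$ be its compensated counting process, and $M^a$ the compensated count of the jumps of $X$ into $a$. These are martingales in the joint filtration. The $M^a$ are mutually orthogonal, and
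$$d\langle M\rangle=R\,dt,\qquad d\langle M,M^a\rangle=d\langle M^a\rangle=Q_\kappa(X(t-),a)\,dt,$$
where $Q_\kappa(a,a)=0$. The martingale representation theorem for point processes (Brémaud, 1981), applied in the separate filtrations of $T$ and $X$, gives
$$g(T)-\mathbb Eg=\int\varphi\,dM,\qquad f(X)-\mathbb E(f|X(0))=\sum_a\int\varphi_a\,dM^a$$
for square integrable $f,g$, with predictable integrands. Since $\sum_aQ_\kappa(\cdot,a)\le R/2$,
$$\operatorname{Cov}(f,g)=\mathbb E\int\varphi\sum_a\varphi_a\,Q_\kappa(X(t-),a)\,dt\le\sqrt{\tfrac12\operatorname{Var}g\operatorname{Var}f}.$$
Taking $g=\mathbb E(f|T)$ yields $\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f|T)$.

Both $\operatorname{Var}f$ and $\mathbb E\operatorname{Var}(f|T)$ are minimal mean square errors, over constants and over functions of $T$ respectively. Reweighting the joint law by $L$ therefore changes their ratio by a factor at most $\sup L/\inf L$. ∎

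## 7. Continuous time Bayesian networks

A CTBN is an MJP on a finite product space in which node $w$ jumps with intensities $Q_w(a;s,s')$, where $a$ is the current configuration of its parents. As in Miasojedow and Niemiro (2016b), some nodes are observed completely, and the observation is possible under the model. The random scan sampler selects a hidden node $w$ with probability $p_w>0$. It then performs (V) and (S) for the conditional law of $X_w$ given $X_{-w}$, using an instrumental intensity $R_w$. The kernel is reversible, and we again write $t_{\rm rel}$ for its inverse spectral gap.

**Theorem 14.** *Suppose that at each hidden node the conditional intensity matrices have a common irreducible lower bound. Let $w$ be a hidden node with at least two states, and let $R_w$ be constant in time. Then*
$$t_{\rm rel}\ge c\,H(R_w)^2/p_w,$$
*where $c$ depends only on the network and the evidence.*

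*Proof.* Let $T_w$ be the grid produced at $w$, and let $q$ bound the intensities of leaving its states. Given all trajectories, the virtual jumps at $w$ form a Poisson process with intensity in $[R_w(s)-q,R_w(s)]$ while $X_w=s$.

Consider the MJP of the hidden nodes obtained by holding the observed trajectories fixed in their intensities. The posterior has a bounded density with respect to its law, because there are finitely many observed jumps. Under this law, the jumps at $w$ can be embedded in a Poisson process of rate $q$. These are all the properties used in Lemmas 4 and 5. So the test function $f(X_w)$ from the proof of Theorem 1 satisfies
$$\mathbb E\operatorname{Var}(f\mid T_w)\le C/H(R_w)^2.$$

The auxiliary MJP satisfies (I). Positivity of the posterior density depends only on the states at time $0$ and at the observed jumps. Hence $\operatorname{Var}f\ge c$ for large $H(R_w)$, as before. The Dirichlet form of $f$ for the random scan equals
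$$p_w\,\mathbb E\operatorname{Var}(f\mid T_w,X_{-w})\le p_w\,\mathbb E\operatorname{Var}(f\mid T_w).$$
This proves the claim for large $H(R_w)$. The same formula gives $t_{\rm rel}\ge1/p_w$, which covers the remaining values. ∎

**Remark 15.** Apart from Theorem 13, the model is fixed, and the constants depend on its state space, horizon and observations. The results do not exclude gains from dependent thinning when fast states are rarely visited, since its iterations can then be much cheaper. For unbalanced $R$ we have shown that the growth is at most polynomial, but we have not determined the exponent.
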